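\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Fq}{\mathbb{F}_q}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\title{The Cost of Privately Storing Data\\ with Unequal or Correlated Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user shares a key with each of $L$ servers and stores a file over a public channel, so that any $t$ servers can recover it and any $z$ servers learn nothing. The optimal resources are known for independent keys of equal length and a file of maximal length. For independent uniform keys of arbitrary lengths, and up to a common scaling of all lengths, we determine the whole region of file length, local randomness, message lengths, and storage sizes when each message depends only on its recipient's key. The result needs no symmetry assumption and allows a separate leakage bound for each nonzero coalition size. When messages may depend on all the keys, we show that local randomness is unnecessary and find the minimum total communication. We also find the whole region under a condition that covers keys of equal length. Finally, we consider arbitrarily correlated memoryless keys known to the user, with unlimited communication and storage. We prove that the conditional entropy bound is the capacity for every key distribution if and only if $t\geq L-1$ or $(t,z)=(L-2,1)$. For all other parameters, the joint entropies of the keys do not determine the capacity.
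\end{abstract}

\section{Introduction}

Spreading a sensitive file over several servers protects it against both failures and breaches. Secret sharing \cite{shamir,blakley} and its ramp version \cite{yamamoto,blakleymeadows} do this with the least possible storage, provided that a private channel leads to each server. Chou \cite{chou} put a price on these channels by replacing them with a public channel and $L$ independent keys of $n$ bits. If any $t$ servers must recover the file and any $z$ servers must learn nothing, his main theorem states that the longest file has $n(t-z)$ bits. Storing it takes $nz$ bits of local randomness, $Ln$ bits of public communication, and $n$ bits of storage per server. Under an additional leakage symmetry condition, each individual message needs $n$ bits.

This theorem describes one operating point, for one key distribution, and for encoders in which the message to a server depends on no key other than that server's. We call such encoding \emph{separate}, and we call unrestricted encoding \emph{joint}. We strengthen the theorem in three ways. The first two concern independent uniform keys, and their achievability parts allow a common scaling of all lengths.
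\begin{enumerate}
\item For separate encoding, we determine all achievable combinations of key lengths, file length, randomness, message lengths, and storage sizes, with a separate leakage bound for each nonzero coalition size. This removes the symmetry condition of \cite{chou,keshvari}. It also gives the optimal randomness under multilevel privacy, which is left open in \cite{keshvari}.
\item For joint encoding, we determine the minimum total communication and attain it without local randomness. We determine the whole region when the keys have equal length, and also when each server's message or storage is no longer than its key.
\item Correlated randomness is raised as an open direction in \cite{chou}. We treat the case where the user knows all the keys and only the file rate is optimized. We obtain the capacity for every finite key distribution when $t\geq L-1$ or $(t,z)=(L-2,1)$. For every other choice of parameters, we prove that no formula in the joint entropies of the keys gives the capacity.
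\end{enumerate}

For independent keys, a single water-filling level governs both the randomness in separate encoding and the communication in joint encoding. The two converses follow from a submodular and a supermodular set function, respectively. For achievability, a matroid argument selects the share symbols that can be set equal to key symbols and so need not be sent.

Section \ref{sec:prior} reviews earlier results. Section \ref{sec:model} defines the model and Section \ref{sec:main} gives the results for independent keys. Section \ref{sec:corr} treats correlated keys, and Section \ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

\section{Problem motivation and comparison with previous work}\label{sec:prior}

\textbf{With free private channels}, the share sizes of a ramp scheme are characterized by the requirement that any $t-z$ of them add up to at least the file length \cite{bala}. When the share sizes are unconstrained, the least randomness is $z/(t-z)$ times the file length \cite{blundo}. Partial leakage is studied in \cite{choukliewer}.

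\textbf{With independent keys}, the closest works are \cite{chou} and its extension by Keshvari and Chou \cite{keshvari}, which lets coalitions learn prescribed fractions of the file. Both assume keys of equal length, a file of maximal length, and separate encoding. Both need leakage symmetry to bound individual messages. Damg{\aa}rd, Larsen, and Yakoubov \cite{dly} study sharing by a single broadcast. For individual keys and $t=z+1$, they show that its optimal length is $L-z$ times that of the secret. The idea of saving $z$ transmissions by using keys as shares is therefore not new. Our contribution to joint encoding is the exact trade-off with limited and unequal keys and storage, leakage, and a budget for each message.

\textbf{With correlated randomness}, Chou \cite{choudist} gives general lower and upper bounds, which we recall in \eqref{eq:known}, and the capacity when all the servers are needed for reconstruction. Related models appear in \cite{cn10,zou,rana}. In Sun's secure groupcast problem \cite{sun1}, the decoders and eavesdroppers are individual receivers, and the capacity is not a function of the joint entropies of the keys \cite{sun2}. As in \cite{sun2}, we exhibit pairs of linear sources with equal entropies. In our setting the decoders and eavesdroppers are all the coalitions of two given sizes, so their views cannot be chosen freely.

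These results lead to the following questions.
\begin{enumerate}
\item Which resource combinations suffice for a file of any given length when the servers are not alike?
\item How much is gained when the user encodes with all its keys together?
\item For which $(L,t,z)$ is the known upper bound for correlated keys always achievable?
\end{enumerate}

\section{Problem statement}\label{sec:model}

Notation: Let $\cL\triangleq\{1,\dots,L\}$ and $[x]^+\triangleq\max(x,0)$. For $\mathbf{x}\in\mathbb{R}^L$ and $\cB\subseteq\cL$, let $x(\cB)\triangleq\sum_{l\in\cB}x_l$, and let $x_{(1)}\leq\dots\leq x_{(L)}$ be the sorted entries of $\mathbf{x}$. For random variables, $X_{\cB}\triangleq(X_l)_{l\in\cB}$.

\begin{defn}\label{def:strategy}
A storage strategy with lengths $(f,\rho,\mathbf{n},m_0,\mathbf{m},\mathbf{s})$ involves a file $F$ of $f>0$ bits, local randomness $R$ of $\rho$ bits, and keys $K_l$ of $n_l$ bits, $l\in\cL$, all uniform and mutually independent. It has two steps.
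\begin{enumerate}
\item The user publishes $M\triangleq(M_0,M_1,\dots,M_L)$, a function of $(F,R,K_{\cL})$. The common message $M_0$ has $m_0$ bits, and the message $M_l$ for Server $l$ has $m_l$ bits.
\item Server $l$ stores $S_l$, a function of $(M_0,M_l,K_l)$ with $s_l$ bits.
\end{enumerate}
This general form is called joint encoding. The encoding is separate if $m_0=0$ and each $M_l$ is a function of $(F,R,K_l)$.
\end{defn}

\begin{defn}\label{def:ach}
Fix $t\in\cL$ and rationals $\alpha_0,\dots,\alpha_{t-1}\in[0,1]$ with $\alpha_0=0$. A tuple of nonnegative rational lengths is achievable if some positive integer multiple of it is the tuple of lengths of a strategy such that
\begin{align}
H(F|S_{\cA})&=0 &&\text{whenever } |\cA|=t &&\text{(Recoverability)},\label{eq:rec}\\
I(F;M,K_{\cU})&\leq\alpha_{|\cU|}H(F) &&\text{whenever } |\cU|<t &&\text{(Security)}.\label{eq:sec}
\end{align}
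\end{defn}

The single-user model of \cite{chou} is separate encoding with $n_l=n$ and \emph{perfect privacy}, that is, $\alpha_j=0$ for $j\leq z$ and $\alpha_j=1$ for $j>z$. General $\alpha_j$ give the model of \cite{keshvari}. Those papers also count the key against the storage, which amounts to adding the constraints $s_l\geq n_l$.

Our converses hold at every length. Some scaling is unavoidable for achievability: under perfect privacy, the stored values form a ramp scheme given $M$, and for $1<z<t<L$ such a scheme needs shares of at least $\log_2\frac{t+1}{t-z}$ bits \cite{bgk}.

\begin{defn}\label{def:level}
Let $f_j\triangleq(1-\alpha_j)f$. A nonnegative vector $\mathbf{c}$ is admissible if
\begin{equation}\label{eq:adm}
c_{(1)}+\dots+c_{(t-j)}\geq f_j,\qquad 0\leq j<t.
\end{equation}
Its water level $\lambda$ is then the least number such that $(\min(c_l,\lambda))_{l\in\cL}$ is admissible. We write
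\[
x_l\triangleq\min(c_l,\lambda),\qquad \kappa\triangleq x_{(1)}+\dots+x_{(t)},\qquad \cP\triangleq\{l:c_l<\lambda\}.
\]
\end{defn}

Since $\sum_{i\leq k}\min(c_{(i)},\mu)=\min_{0\leq i\leq k}\{c_{(1)}+\dots+c_{(i)}+(k-i)\mu\}$, the water level has the closed form
\begin{equation}\label{eq:lambda}
\lambda=\max_{i,j\geq0,\ i+j<t}\ \frac{f_j-c_{(1)}-\dots-c_{(i)}}{t-j-i}.
\end{equation}

\section{Main results}\label{sec:main}

Throughout, Definition \ref{def:level} is applied to
\[
c_l\triangleq\begin{cases}\min(n_l,m_l,s_l)&\text{for separate encoding},\\ \min(n_l,s_l)&\text{for joint encoding}.\end{cases}
\]
For joint encoding, we also set $u_l\triangleq\min(m_l,s_l)$, and some statements assume that
\begin{equation}\label{eq:H}
u_l\leq c_l\quad\text{for all } l\in\cP.
\end{equation}
Condition \eqref{eq:H} holds if $\min(m_l,s_l)\leq n_l$ for all $l$. It also holds if all keys have the same length $n$, because then $\lambda\leq n$ and hence $c_l=s_l$ for $l\in\cP$.

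\subsection{Impossibility results}

\begin{thm}[Converse for separate encoding]\label{th:sep}
If a tuple is achievable with separate encoding, then $\mathbf{c}$ is admissible and
\begin{equation}\label{eq:rand}
\rho\geq\kappa-f.
\end{equation}
\end{thm}
\begin{proof}
See Appendix \ref{app:sep}.
\end{proof}

Under perfect privacy, \eqref{eq:rand} reads $\rho\geq z\lambda$. This is strictly stronger than the known bound $zf/(t-z)$ as soon as one server has a key, a message, or a storage space shorter than $f/(t-z)$.

\begin{thm}[Converse for joint encoding]\label{th:joint}
If a tuple is achievable with joint encoding, then $\mathbf{c}$ is admissible and
\begin{equation}\label{eq:total}
m_0+m(\cL)\geq f+(L-t)\lambda.
\end{equation}
If \eqref{eq:H} also holds, then
\begin{equation}\label{eq:comm}
m_0+u(\cB)\geq f+(|\cB|-t)\lambda\quad\text{for all }\cB\subseteq\cL\text{ with }|\cB|\geq t.
\end{equation}
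\end{thm}
\begin{proof}
See Appendix \ref{app:joint}.
\end{proof}

In words, $t$ servers need $f$ bits of communication in total, and each further server needs $\lambda$ more.

\subsection{Capacity results}

One family of linear codes meets both converses.

\begin{thm}[Achievability]\label{th:ach}
Let $\mathbf{c}$ be admissible. With separate encoding, \eqref{eq:rand} implies achievability. With joint encoding, \eqref{eq:H} and \eqref{eq:comm} imply achievability, even with $\rho=0$.
\end{thm}
\begin{proof}
See Appendix \ref{app:ach}.
\end{proof}

\begin{thm}[Capacity regions]\label{th:main}
\leavevmode
\begin{enumerate}
\item With separate encoding, a tuple with $m_0=0$ is achievable if and only if $\mathbf{c}$ is admissible and $\rho\geq\kappa-f$.
\item With joint encoding, $(f,\rho,\mathbf{n},\mathbf{s})$ is achievable for some message lengths if and only if $\mathbf{c}$ is admissible. The minimum total communication is then $f+(L-t)\lambda$ for every $\rho\geq0$, and it can be attained with $m_0=0$.
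\item With joint encoding, a tuple for which $\mathbf{c}$ is admissible and \eqref{eq:H} holds is achievable if and only if \eqref{eq:comm} holds.
\end{enumerate}
\end{thm}
\begin{proof}
Given Theorems \ref{th:sep}--\ref{th:ach}, it remains to attain \eqref{eq:total}. Take any rational message lengths with $m_l\leq x_l$ for $l\in\cL$ and equality in \eqref{eq:total}. One can choose $m_0=0$, because $|\cP|<t$ by Lemma \ref{lem:level} and so $x(\cL)=\kappa+(L-t)\lambda$, where $\kappa\geq f$. Then $u_l=m_l\leq c_l$, which gives \eqref{eq:H}. Removing a server from $\cL$ lowers the left side of \eqref{eq:comm} by at most $\lambda$, so \eqref{eq:comm} holds too.
\end{proof}

\begin{cor}\label{cor:equal}
Let $n_l=n$ for all $l$. For both types of encoding, the maximal file length is
\[
f^\star=n\min_{j:\alpha_j<1}\frac{t-j}{1-\alpha_j}.
\]
Separate encoding achieves $f^\star$ if and only if
\[
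\rho\geq tn-f^\star\quad\text{and}\quad m_l\geq n,\ s_l\geq n\ \text{ for all } l\in\cL.
\]
Joint encoding achieves $f^\star$ with $\rho=0$, $s_l=n$, and total communication $f^\star+(L-t)n$, and these values are minimal.
\end{cor}
\begin{proof}
Since $c_l\leq n$, \eqref{eq:adm} implies $f\leq f^\star$. At $f=f^\star$, \eqref{eq:adm} holds if and only if every $c_l$ equals $n$. Then $\lambda=n$ and $\kappa=tn$, and Theorem \ref{th:main} applies.
\end{proof}

The value $f^\star$ for separate encoding is due to \cite{chou,keshvari}. Corollary \ref{cor:equal} shows that their bounds on individual messages hold without leakage symmetry, and the value $tn-f^\star$ answers the question in \cite[Sec.~V]{keshvari}. Under perfect privacy, passing from separate to joint encoding lowers the pair (randomness, communication) from $(nz,Ln)$ to $(0,(L-z)n)$, even if each server reads only its own message.

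\begin{ex}
Take $(L,t,z)=(5,4,1)$, perfect privacy, and $\mathbf{n}=\mathbf{s}=(1,4,6,6,6)$. Cutting the keys to a common length and applying \cite{chou} gives $f\leq3$. By Theorem \ref{th:main}, the achievable file lengths are $f\leq11$, with
\[
\lambda=\max\{f/3,\ (f-1)/2,\ f-5\}.
\]
Separate encoding with $\mathbf{m}=\mathbf{n}$ needs randomness exactly $\lambda$. Joint encoding needs total communication exactly $f+\lambda$.
\end{ex}

\section{Extension to correlated keys}\label{sec:corr}

\subsection{Problem statement}

Fix $1\leq z<t\leq L$, and let $K_{\cL}$ have an arbitrary distribution on a finite alphabet. The user observes $N$ independent copies $K_{\cL}^N$, and Server $l$ observes $K_l^N$. The user publishes a message $M$ computed from the keys, an independent uniform file $F$, and independent local randomness. Server $l$ may keep all of $(M,K_l^N)$.

\begin{defn}
A rate $r$ is achievable if there are strategies with $\liminf_{N\to\infty}H(F)/N\geq r$ such that every set $\cA$ of $t$ servers recovers $F$ with error probability tending to zero, and $I(F;M,K_{\cU}^N)\to0$ for every set $\cU$ of $z$ servers. The capacity $C$ is the supremum of the achievable rates.
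\end{defn}

With $\cA$ and $\cU$ ranging over the sets of sizes $t$ and $z$, the bounds of \cite[Cor.~3]{choudist} become
\begin{equation}\label{eq:known}
\min_{\cA}H(K_{\cA})-\max_{\cU}H(K_{\cU})\ \leq\ C\ \leq\ \Delta\triangleq\min_{\cU\subset\cA}H(K_{\cA}|K_{\cU}).
\end{equation}
They agree when $t=L$, but not in general. For $(L,t,z)=(3,2,1)$ and independent keys with entropies $1,1,2$, they equal $0$ and $1$. For the keys of \cite{chou}, $\Delta=n(t-z)$.

\subsection{Results}

The next theorem identifies exactly the parameters for which $C=\Delta$ holds for all key distributions.

\begin{thm}\label{th:corr}
\leavevmode
\begin{enumerate}
\item If $t\geq L-1$ or $(t,z)=(L-2,1)$, then $C=\Delta$ for every key distribution.
\item For any other $(L,t,z)$ and any prime $q>L$, there are two key distributions with the same value of $H(K_{\cB})$ for every $\cB\subseteq\cL$, such that $C\geq\log q$ for the first and $C\leq\frac34\log q$ for the second. In particular, $C\leq\frac34\Delta<\Delta$ for the second.
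\end{enumerate}
\end{thm}
\begin{proof}
See Appendices \ref{app:pos} and \ref{app:neg}. The last sentence follows because the two distributions have the same $\Delta$, which is at least $\log q$ by \eqref{eq:known}.
\end{proof}

The first part covers all parameters with $L\leq4$, which gives the following.

\begin{cor}
With at most four servers, $C=\Delta$ for all thresholds and all key distributions. This fails with five servers.
\end{cor}

\section{Concluding remarks}\label{sec:concl}

For independent keys, we extended the optimal point of \cite{chou} to the full region of that model and measured the gain from joint encoding. For correlated keys known to the user, we found all thresholds at which the joint entropies determine the capacity, and the capacity at those thresholds.

Three questions are not settled here. The first is the region of individual message lengths for joint encoding when \eqref{eq:H} fails. The second is the capacity for the parameters in the second part of Theorem \ref{th:corr}. The third is the case where the user has only a noisy observation of the keys.

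\appendices

\section{Proof of Theorem \ref{th:sep}}\label{app:sep}

All the claimed inequalities are homogeneous, so here and in Appendix \ref{app:joint} we consider a strategy with exactly the given lengths. Note that \eqref{eq:sec} is equivalent to $H(F|M,K_{\cU})\geq f_{|\cU|}$. We start with two lemmas that serve in both converses. The greedy ordering in the second one is also used in \cite[App.~E]{chou}.

\begin{lem}\label{lem:level}
Let $\mathbf{c}$ be admissible and $p\triangleq|\cP|$. There is $j\geq0$ with $j+p<t$ and
\begin{equation}\label{eq:tight}
f_j-c(\cP)=(t-p-j)\lambda.
\end{equation}
Consequently, $c(\cP)\leq f$ and $\kappa=c(\cP)+(t-p)\lambda=f_j+j\lambda$.
\end{lem}
\begin{proof}
We have $\lambda>0$ because $f_0=f>0$. The functions $\mu\mapsto\sum_{i\leq t-j}\min(c_{(i)},\mu)$ are continuous and nondecreasing. By minimality of $\lambda$, for some $j$ the function is smaller than $f_j$ for all $\mu<\lambda$ and equals $f_j$ at $\lambda$. As it is constant for $\mu\geq c_{(t-j)}$, we get $c_{(t-j)}\geq\lambda$, that is, $p<t-j$. Its value at $\lambda$ is then $c(\cP)+(t-j-p)\lambda$.
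\end{proof}

\begin{lem}\label{lem:greedy}
Let $\phi$ be a submodular (respectively, supermodular) function on the subsets of a finite set. The elements can be ordered as $l_1,l_2,\dots$ so that the increments
\[
\delta_i\triangleq\phi(\{l_1,\dots,l_i\})-\phi(\{l_1,\dots,l_{i-1}\})
\]
are nonincreasing (respectively, nondecreasing).
\end{lem}
\begin{proof}
In the submodular case, pick at each step an element with the largest increment. By submodularity, $\delta_{i+1}$ is at most the increment that $l_{i+1}$ offered at step $i$, which is at most $\delta_i$. In the supermodular case, apply this to $-\phi$.
\end{proof}

Assume now that the encoding is separate, and let $T_l\triangleq(M_l,K_l)$.

\begin{lem}\label{lem:cut}
For every $\cB\subseteq\cL$, there is a subset $\cB_1\subseteq\cB$ such that $H(F|M_{\cB_1},T_{\cQ})\leq c(\cB)$ for all $\cQ\subseteq\cL\setminus\cB$ with $|\cB|+|\cQ|=t$.
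\end{lem}
\begin{proof}
Partition $\cB$ into $\cB_1,\cB_2,\cB_3$ so that $c_l$ equals $n_l$, $m_l$, $s_l$ on these sets, respectively. Then
\[
H(F|M_{\cB_1},T_{\cQ})\stackrel{(a)}{=}H(F|M_{\cB_1},T_{\cQ},K_{\cB_2})\stackrel{(b)}{\leq}H(K_{\cB_1},M_{\cB_2},S_{\cB_3})\leq c(\cB).
\]
Here $(a)$ holds because separate encoding makes $K_{\cB_2}$ independent of $(F,M_{\cB_1},T_{\cQ})$. Step $(b)$ holds by \eqref{eq:rec}, because $(K_{\cB_1},M_{\cB_2},S_{\cB_3})$ and the conditioning variables determine $S_{\cB\cup\cQ}$.
\end{proof}

For $|\cB|=t-j$, Lemma \ref{lem:cut} and \eqref{eq:sec} give $f_j\leq c(\cB)$. Hence $\mathbf{c}$ is admissible.

Next, take $j$ from Lemma \ref{lem:level}, apply Lemma \ref{lem:cut} to $\cB=\cP$, and put $Z\triangleq M_{\cB_1}$. For $\cQ\subseteq\cL\setminus\cP$, define
\[
\phi(\cQ)\triangleq I(F,R;T_{\cQ}|Z)=H(T_{\cQ}|Z)-n(\cQ).
\]
The equality holds because $T_{\cQ}$ and $K_{\cQ}$ determine each other given $(F,R)$, and $K_{\cQ}$ is independent of $(F,R,Z)$. Thus $\phi$ is submodular. Order $\cL\setminus\cP$ by Lemma \ref{lem:greedy}, and let $\cU$ and $\cQ$ consist of the first $j$ and the first $t-p$ elements. Then
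\begin{align*}
\delta_{j+1}+\dots+\delta_{t-p}&=I(F,R;T_{\cQ}|Z,T_{\cU})\\
&\geq H(F|Z,T_{\cU})-H(F|Z,T_{\cQ})\\
&\stackrel{(a)}{\geq}f_j-c(\cP)\stackrel{(b)}{=}(t-p-j)\lambda,
\end{align*}
where $(a)$ uses \eqref{eq:sec} and Lemma \ref{lem:cut}, and $(b)$ is \eqref{eq:tight}. The increments are nonincreasing, so $\delta_1\geq\dots\geq\delta_{j+1}\geq\lambda$. Therefore
\[
j\lambda\leq\phi(\cU)\leq H(F,R)-H(F|Z,T_{\cU})\leq f+\rho-f_j.
\]
Since $\kappa=f_j+j\lambda$, this is \eqref{eq:rand}.

\section{Proof of Theorem \ref{th:joint}}\label{app:joint}

Given $M$, the value $S_l$ is a function of $K_l$, so $H(S_l|M)\leq c_l$. For disjoint sets with $|\cU|=j$ and $|\cB|=t-j$, \eqref{eq:rec} and \eqref{eq:sec} give
\[
f_j\leq H(F|M,K_{\cU})\leq H(S_{\cB}|M)\leq c(\cB).
\]
Hence $\mathbf{c}$ is admissible.

\begin{lem}\label{lem:comm}
Let $\cP\subseteq\cB\subseteq\cL$ with $|\cB|\geq t$, and let $\cP_1\subseteq\{l\in\cP:c_l=s_l\}$. Then
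\[
m_0+m(\cB\setminus\cP_1)+s(\cP_1)\geq f+(|\cB|-t)\lambda.
\]
\end{lem}
\begin{proof}
Let $M'\triangleq(M_0,M_{\cB\setminus\cP_1})$. For every $l\in\cP$ we have $H(S_l|M')\leq c_l$: either $c_l=s_l$, or $M'$ contains $(M_0,M_l)$. For $\cQ\subseteq\cB\setminus\cP$, define the supermodular function
\[
\phi(\cQ)\triangleq I(K_{\cQ};F,M')=n(\cQ)-H(K_{\cQ}|F,M').
\]
Take $j$ from Lemma \ref{lem:level}, order $\cB\setminus\cP$ by Lemma \ref{lem:greedy}, and let $\cU$ and $\cQ$ consist of the first $j$ and the first $t-p$ elements. Since $(M',K_{\cQ})$ determines $S_{\cQ}$, \eqref{eq:rec} gives $H(F|M',K_{\cQ})\leq H(S_{\cP}|M')\leq c(\cP)$. Hence
\begin{align*}
\delta_{j+1}+\dots+\delta_{t-p}&=I(K_{\cQ};F,M'|K_{\cU})\\
&\geq H(F|M',K_{\cU})-H(F|M',K_{\cQ})\\
&\geq f_j-c(\cP)=(t-p-j)\lambda.
\end{align*}
The increments are nondecreasing, so $\delta_i\geq\lambda$ for all $i\geq t-p$. With $\cA\triangleq\cP\cup\cQ$, we obtain
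\begin{align*}
H(M')&\stackrel{(a)}{\geq}I(M';F|K_{\cA})+I(M';K_{\cB\setminus\cA}|F,K_{\cA})\\
&\stackrel{(b)}{=}I(F;M',K_{\cA})+I(K_{\cB\setminus\cA};F,M',K_{\cA})\\
&\stackrel{(c)}{\geq}f-s(\cP_1)+I(K_{\cB\setminus\cA};F,M',K_{\cQ})\\
&\stackrel{(d)}{=}f-s(\cP_1)+\phi(\cB\setminus\cP)-\phi(\cQ)\\
&\geq f-s(\cP_1)+(|\cB|-t)\lambda.
\end{align*}
Here $(a)$ follows from the chain rule for $I(M';F,K_{\cB}|K_{\cA})$, steps $(b)$ and $(d)$ use the independence of the file and the keys, and $(c)$ holds because $(M',K_{\cA},S_{\cP_1})$ determines $F$. Finally, $H(M')\leq m_0+m(\cB\setminus\cP_1)$.
\end{proof}

The choice $\cB=\cL$, $\cP_1=\emptyset$ proves \eqref{eq:total}.

Now assume \eqref{eq:H}, and let $\cB_0\triangleq\{l:u_l<\lambda\}$, so that $\cP\subseteq\cB_0$. Among the sets with $|\cB|\geq t$, the quantity $u(\cB)-|\cB|\lambda$ is minimized by $\cB_0$ if $|\cB_0|\geq t$, and by a set of size $t$ otherwise. It suffices to prove \eqref{eq:comm} in these two cases.

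Let $|\cB|=t$. The file is independent of the keys. It is determined by the keys, $M_0$, and the shorter of $M_l$ and $S_l$ for each $l\in\cB$. Thus $f\leq m_0+u(\cB)$.

Let $\cB=\cB_0$ with $|\cB_0|\geq t$, and put $\cP_1\triangleq\{l\in\cB_0:s_l<m_l\}$. For $l\in\cP_1$ we have $c_l\leq s_l=u_l<\lambda$. So $l\in\cP$, and \eqref{eq:H} gives $c_l=s_l$. Lemma \ref{lem:comm} applies, and its left side equals $m_0+u(\cB_0)$.

\section{Proof of Theorem \ref{th:ach}}\label{app:ach}

The code superposes Reed--Solomon codes, as in multilevel diversity coding \cite{ryh}, and represents the file by a coset, as in \cite{ow}. Scale the tuple so that all lengths and $\lambda$ are integers. We count lengths and entropies in symbols of $\Fq$, where $q$ is a power of two larger than both $2^{L+1}f$ and $m(\cL)$. This is a further scaling by $\log_2q$.

\subsection{A layered code}

For $\tau\in\{1,\dots,\lambda\}$, let $\cP_\tau\triangleq\{l:c_l<\tau\}\subseteq\cP$ and $t_\tau\triangleq t-|\cP_\tau|\geq1$. Since $[t_\tau-j]^+$ counts the indices $i\leq t-j$ with $x_{(i)}\geq\tau$,
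\begin{equation}\label{eq:count}
\sum_{\tau=1}^{\lambda}[t_\tau-j]^+=x_{(1)}+\dots+x_{(t-j)}\geq f_j,\qquad 0\leq j<t.
\end{equation}
In particular, $\sum_\tau t_\tau=\kappa\geq f$.

Fix an integer $k_0\in[0,f]$. Let $W=(W_0,W_1,\dots,W_\lambda)$, where $W_0\in\Fq^{k_0}$ and, for $\tau\geq1$, $W_\tau$ is a polynomial of degree less than $t_\tau$. Thus $W$ ranges over a space of dimension $\kappa+k_0$. Fix distinct $\xi_1,\dots,\xi_L\in\Fq$. The share symbols of Server $l$ are
\[
Y_{(l,\tau)}\triangleq W_\tau(\xi_l),\qquad (l,\tau)\in\cE_l\triangleq\{l\}\times\{1,\dots,x_l\}.
\]
Write $\cE_{\cB}\triangleq\bigcup_{l\in\cB}\cE_l$. As linear forms in $W$, the symbols $Y_{\cE_{\cB}}$ have rank
\[
\rk(\cB)=\sum_{\tau=1}^{\lambda}\min(|\cB\setminus\cP_\tau|,t_\tau).
\]
Let $\cN_{\cB}$ be their common kernel.

Choose a linear map $\Phi$ into $\Fq^f$ whose restriction to $\cN$ has rank $\min(f,\dim\cN)$ for every subspace $\cN$ of the form $\cN_{\cB}$ or $\cN_{\cB}\cap\{W_0=0\}$. Each of these at most $2^{L+1}$ conditions follows from the nonvanishing of a minor, which is a nonzero polynomial of degree at most $f$ in the entries of $\Phi$. The product of these polynomials has degree less than $q$, so $\Phi$ exists. The case $\cB=\emptyset$ shows that $\Phi$ is onto.

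\begin{lem}\label{lem:code}
Let $W$ be uniform and $F=\Phi W$.
\begin{enumerate}
\item If $|\cA|=t$, then $(W_0,Y_{\cE_{\cA}})$ determines $F$.
\item If $|\cU|=j<t$, then $H(F|W_0,Y_{\cE_{\cU}})\geq f_j$.
\item The restrictions of the forms $Y_{\cE_{\cB}}$ to $\ker\Phi$ have rank $\rk'(\cB)\triangleq\min(\rk(\cB),\kappa+k_0-f)$.
\end{enumerate}
\end{lem}
\begin{proof}
The set $\cA$ holds at least $t_\tau$ evaluations of each $W_\tau$, which proves the first claim. The entropy in the second claim is the rank of $\Phi$ on $\cN_{\cU}\cap\{W_0=0\}$, namely $\min(f,\kappa-\rk(\cU))$. By \eqref{eq:count}, $\kappa-\rk(\cU)\geq\sum_\tau[t_\tau-j]^+\geq f_j$. For the third claim, subtract $\dim(\cN_{\cB}\cap\ker\Phi)=[\kappa+k_0-\rk(\cB)-f]^+$ from $\dim\ker\Phi=\kappa+k_0-f$.
\end{proof}

For $e=(l,\tau)\in\cE_l$, let $K_e$ be the $\tau$th symbol of $K_l$. It exists because $x_l\leq n_l$.

\subsection{Separate encoding}

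Take $k_0=0$. Using $\kappa-f$ random symbols, the user draws $W$ uniformly from $\Phi^{-1}(F)$ and sends $M_l\triangleq(Y_e+K_e)_{e\in\cE_l}$. Server $l$ stores $Y_{\cE_l}$. Both have length $x_l\leq c_l$.

The ciphertexts and the unused key symbols are jointly independent of $W$. Together with $Y_{\cE_{\cU}}$, they determine $(M,K_{\cU})$. So Lemma \ref{lem:code} gives \eqref{eq:rec} and \eqref{eq:sec}.

\subsection{Joint encoding}

Assume \eqref{eq:H} and \eqref{eq:comm}. Define
\[
d_l\triangleq[x_l-u_l]^+,\qquad v_l\triangleq[u_l-\lambda]^+,\qquad k_0\triangleq\min(f,\ v_{(1)}+\dots+v_{(t)}).
\]
Here $d_l$ is the number of share symbols that do not fit in $M_l$, and $v_l$ is spare room at Server $l$, which will carry $W_0$.

\begin{lem}\label{lem:rado}
For every $\cB\subseteq\cL$, we have $d(\cB)\leq\rk'(\cB)+m_0$.
\end{lem}
\begin{proof}
Let $\cB_0\triangleq\{l:u_l<\lambda\}$. By \eqref{eq:H}, $\cP\subseteq\cB_0$ and $d_l=x_l-u_l$ on $\cB_0$. Outside $\cB_0$, $d_l=0$. Since $\rk'$ is monotone, we may assume that $\cB\subseteq\cB_0$.

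We first compare $d(\cB)$ with $\rk(\cB)$. From $x(\cB)=\sum_\tau|\cB\setminus\cP_\tau|$, we get
\[
d(\cB)-\rk(\cB)=\sum_{\tau=1}^{\lambda}\big[|\cB\cup\cP_\tau|-t\big]^+-u(\cB)\leq\lambda\big[|\cB\cup\cP|-t\big]^+-u(\cB).
\]
If $|\cB\cup\cP|\leq t$, this is at most $0$. Otherwise, \eqref{eq:comm} applied to $\cB\cup\cP$ bounds it by $m_0+u(\cP)-f$. This is at most $m_0$, because $u(\cP)\leq c(\cP)\leq f$ by \eqref{eq:H} and Lemma \ref{lem:level}.

If $k_0=f$, then $\rk'=\rk$ and we are done. Otherwise, it remains to show that $d(\cB_0)\leq\kappa+k_0-f+m_0$. By Lemma \ref{lem:level},
\[
d(\cB_0)=\kappa+(|\cB_0|-t)\lambda-u(\cB_0).
\]
If $|\cB_0|\geq t$, then \eqref{eq:comm} gives $d(\cB_0)\leq\kappa-f+m_0$. If $|\cB_0|<t$, let $\cA\supset\cB_0$ consist of $t$ servers with the smallest $u_l$. Then
\[
k_0=v(\cA)=u(\cA)-u(\cB_0)-(t-|\cB_0|)\lambda.
\]
Hence $d(\cB_0)=\kappa+k_0-u(\cA)$, and $u(\cA)\geq f-m_0$ by \eqref{eq:comm}.
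\end{proof}

We use the deficiency form of Rado's theorem \cite{rado,perfect}: given a finite family of subsets of a matroid, if the union of any $k$ members has rank at least $k-m_0$, for every $k$, then all but at most $m_0$ members have distinct representatives that form an independent set.

Apply it to the matroid on $\cE_{\cL}$ defined by the forms $Y_e$ restricted to $\ker\Phi$, and to the family that contains $d_l$ copies of $\cE_l$ for each $l$. The hypothesis holds by Lemmas \ref{lem:code} and \ref{lem:rado}. Extending the resulting independent set gives a basis $\cI$ with
\begin{equation}\label{eq:basis}
\sum_{l\in\cL}\big[d_l-|\cI\cap\cE_l|\big]^+\leq m_0.
\end{equation}
Since $\rk(\cL)=\kappa$ and $k_0\leq f$, we have $|\cI|=\rk'(\cL)=\dim\ker\Phi$. Hence $W\mapsto(\Phi W,Y_{\cI})$ is a bijection.

\emph{Coding scheme}: The user computes the unique $W$ with $\Phi W=F$ and $Y_e=K_e$ for $e\in\cI$. For each $l$, it forms the ciphertexts $Y_e+K_e$, $e\in\cE_l\setminus\cI$. It places as many as possible, up to $x_l-d_l$, in $M_l$, and the others in $M_0$. It also encodes $W_0$ with a Reed--Solomon code of length $v(\cL)$ and dimension $k_0$, and distributes the code symbols unencrypted, $v_l$ of them in $M_l$. Server $l$ stores these $v_l$ symbols and $Y_{\cE_l}$.

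\emph{Resources}: No local randomness is used. By \eqref{eq:basis}, $M_0$ has at most $m_0$ symbols. The length of $M_l$ is at most $\min(x_l,u_l)+v_l\leq u_l\leq m_l$. The storage is $x_l+v_l\leq\max(x_l,u_l)\leq s_l$.

\emph{Recoverability}: Any $t$ servers hold at least $k_0$ code symbols of $W_0$. They recover $W_0$, and then $F$ by Lemma \ref{lem:code}.

\emph{Security}: The vector $W$ is a bijective function of $(F,K_{\cI})$. It is therefore uniform and independent of the other key symbols. So the ciphertexts and the unused key symbols are jointly independent of $W$. Together with $(W_0,Y_{\cE_{\cU}})$, they determine $(M,K_{\cU})$, and Lemma \ref{lem:code} gives \eqref{eq:sec}.

\section{Proof of the first part of Theorem \ref{th:corr}}\label{app:pos}

For $\cU\subset\cA$, we have
\[
H(F)\leq I(F;M,K_{\cU}^N)+NH(K_{\cA}|K_{\cU})+H(F|M,K_{\cA}^N).
\]
With Fano's inequality, this shows that $H(F)=O(N)$, that $H(F|M,K_{\cA}^N)=o(N)$, and that $C\leq\Delta$.

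For achievability, the user first publishes hashes that even out the knowledge of the coalitions, and then applies the following known result.

\begin{prop}[{\cite[Cor.~3 and Sec.~IV-C]{choudist}}]\label{prop:chou}
Let a dealer and $L$ participants observe independent copies of finite random variables $V$ and $X_1,\dots,X_L$, respectively. At any rate below
\[
\min_{|\cU|=z}H(V|X_{\cU})-\max_{|\cA|=t}H(V|X_{\cA}),
\]
the dealer can generate a secret and a public message such that the following tend to zero: the error probability of any $t$ participants in recovering the secret, the mutual information between the secret and the view of any $z$ participants, and the gap between the entropy of the secret and the logarithm of its alphabet size.
\end{prop}

Such a secret can serve as a one-time pad for the file. The leakage is then at most the sum of the last two quantities. We apply this to blocks of $N$ source symbols, with $X_l=(Z,K_l^N)$ and with $Z$ published for each block. Thus $C\geq\Delta$ follows once we find functions $Z$ and $V$ of $K_{\cL}^N$ such that, for all $|\cA|=t$ and $|\cU|=z$,
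\begin{equation}\label{eq:goal}
H(V|Z,K_{\cA}^N)=o(N),\qquad H(V|Z,K_{\cU}^N)\geq N\Delta-o(N).
\end{equation}

For $t=L$, take $V=K_{\cL}^N$ and $Z$ constant. For the other cases, we use a standard form of Slepian--Wolf binning \cite{sw}.

\begin{lem}\label{lem:bin}
Let $r_0,r_1,\dots,r_L\geq0$. There are binary strings $J_0=J_0(K_{\cL}^N)$ and $J_l=J_l(K_l^N)$, $l\in\cL$, of lengths $Nr_0+o(N)$ and $Nr_l+o(N)$, such that for every $\cA\subseteq\cL$,
\[
H(K_{\cL}^N|J_0,J_{\cL},K_{\cA}^N)\leq Ne_{\cA}+o(N),\qquad e_{\cA}\triangleq\max_{\cS\subseteq\cA^c}\big[H(K_{\cS}|K_{\cS^c})-r(\cS)-r_0\big]^+.
\]
\end{lem}
\begin{proof}
Fix $\epsilon>0$. Draw $J_0,\dots,J_L$ as independent random binnings with rates $r_0+\epsilon,\dots,r_L+\epsilon$. For each $\cA$, draw one more binning of $K_{\cL}^N$, with rate $e_{\cA}$. A decoder looks for the unique typical tuple that agrees with $K_{\cA}^N$, with $(J_0,J_{\cL})$, and with this extra index.

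For a sufficiently tight notion of typicality, at most $2^{N(H(K_{\cS}|K_{\cS^c})+\epsilon/2)}$ typical tuples differ from the true one exactly in the components of a nonempty $\cS\subseteq\cA^c$. Each matches all the indices with probability at most $2^{-N(r_0+r(\cS)+e_{\cA}+\epsilon)}$. By the union bound, some choice of binnings makes the error probability vanish for all $\cA$. Apply Fano's inequality, subtract the extra index at a cost of $Ne_{\cA}+O(1)$, and let $\epsilon$ tend to zero slowly with $N$.
\end{proof}

\subsection{The case $t=L-1$}

We let every authorized set recover all the keys, in the spirit of \cite{cn04}, by publishing a sum of bin indices, as in \cite{www}. Take $r_0=0$ and $r_l=H(K_l|K_{\cL\setminus\{l\}})$. Pad $J_1,\dots,J_L$ with zeros on the right to a common length, and set
\[
Z\triangleq(J_0,\ J_1\oplus\dots\oplus J_L),\qquad V\triangleq K_{\cL}^N.
\]
The set $\cA=\cL\setminus\{l\}$ computes $J_l$ from $(Z,K_{\cA}^N)$, and $e_{\cA}=0$. This gives the first condition in \eqref{eq:goal}.

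Given $K_{\cU}^N$, the variable $Z$ is determined by $J_0$ and $\bigoplus_{l\notin\cU}J_l$. Hence $H(Z|K_{\cU}^N)\leq N\max_{l\notin\cU}r_l+o(N)$, and
\begin{align*}
H(V|Z,K_{\cU}^N)&\geq N\min_{l\notin\cU}\{H(K_{\cL}|K_{\cU})-r_l\}-o(N)\\
&=N\min_{l\notin\cU}H(K_{\cL\setminus\{l\}}|K_{\cU})-o(N)\geq N\Delta-o(N).
\end{align*}

\subsection{The case $(t,z)=(L-2,1)$}

Let $h\triangleq H(K_{\cL})$ and $h_l\triangleq H(K_l)$, and number the servers so that $h_1\geq\dots\geq h_L$. By the definition of $\Delta$,
\begin{equation}\label{eq:gap}
H(K_{\cB})\geq h_l+\Delta\quad\text{whenever } l\in\cB \text{ and } |\cB|\geq t.
\end{equation}
Take $r_0=h-h_1-\Delta\geq0$, $r_1=h_1-h_2$, and $r_l=0$ for $l\geq2$. Let $\cA^*\triangleq\{3,\dots,L\}$, and set
\[
Z\triangleq(J_0,J_{\cL}),\qquad V\triangleq K_{\cA^*}^N.
\]

Let $|\cA|=t$ and $\cS\subseteq\cA^c$. If $1\notin\cS$, then \eqref{eq:gap} applied to $\cS^c$ gives $H(K_{\cS}|K_{\cS^c})\leq r_0$. If $1\in\cS$, then $r(\cS)+r_0=h-h_2-\Delta$ and $H(K_{\cS}|K_{\cS^c})\leq h-H(K_{\cA})$. Therefore
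\begin{equation}\label{eq:eA}
e_{\cA}\leq[h_2+\Delta-H(K_{\cA})]^+.
\end{equation}
Every set $\cA\neq\cA^*$ of size $t$ contains Server $1$ or Server $2$, so $e_{\cA}=0$ by \eqref{eq:gap}. The set $\cA^*$ knows $V$. This proves the first condition in \eqref{eq:goal}.

For the second condition, write
\begin{equation}\label{eq:diff}
H(V|Z,K_l^N)=H(K_{\cL}^N|Z,K_l^N)-H(K_{\cL}^N|Z,K_l^N,V).
\end{equation}
The following bounds hold up to $o(N)$. For $l=1$, the first term is at least $N(h-h_1-r_0)=N\Delta$, because $J_1$ is a function of $K_1^N$. For $l\geq2$, it is at least $N(h-h_l-r_0-r_1)=N(h_2-h_l+\Delta)$.

For $l\in\{1,2\}$, the second term is $o(N)$, because $\cA^*\cup\{l\}$ contains a set of size $t$ other than $\cA^*$. For $l\geq3$, it is at most $Ne_{\cA^*}$. By \eqref{eq:eA} and \eqref{eq:gap}, the difference \eqref{eq:diff} is then at least
\[
N\min\{h_2-h_l+\Delta,\ H(K_{\cA^*})-h_l\}\geq N\Delta.
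\]
So \eqref{eq:goal} holds for every $\cU=\{l\}$.

\section{Proof of the second part of Theorem \ref{th:corr}}\label{app:neg}

All symbols are in $\Fq$, and entropies are in base $q$. Here $q>L\geq5$. Call two key distributions a \emph{separating pair} if they have the same joint entropies, the first stores one symbol with $N=1$ and with zero error and leakage, and the second has $C\leq3/4$. We build separating pairs for two base cases and then add servers.

In the converses, source variables stand for blocks of $N$ copies, $f\triangleq H(F)$, and $\gtrsim$ and $\lesssim$ denote inequalities up to $o(N)$. We say that $X$ \emph{hides} $F$ if $H(F|X)\gtrsim f$, and that $X$ \emph{reveals} $F$ if $H(F|X)\lesssim0$. As noted in Appendix \ref{app:pos}, the view of $t$ servers reveals $F$, and by definition the view of $z$ servers hides it.

\begin{lem}\label{lem:three}
\leavevmode
\begin{enumerate}
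\item If $X$ hides $F$ and $(X,X')$ reveals $F$, then $H(X'|X)\gtrsim f$.
\item Let $X_1,X_2,X_3$ take values in $\Fq^N$. Suppose that $(M',X_1)$ hides $F$, that $(M',X_1,X_2)$ and $(M',X_1,X_3)$ reveal $F$, and that $H(X_1,X_2,X_3|M')\gtrsim3f$. Then $f\lesssim3N/4$.
\end{enumerate}
\end{lem}
\begin{proof}
The first claim follows from $H(X'|X)\geq I(F;X'|X)$. For the second,
\[
I(X_2;X_3|M',X_1)\geq H(F|M',X_1)-H(F|M',X_1,X_2)-H(F|M',X_1,X_3)\gtrsim f.
\]
Hence $3f\lesssim H(X_1,X_2,X_3|M')\leq3N-I(X_2;X_3|M',X_1)\lesssim3N-f$.
\end{proof}

\subsection{Parameters $(L',2,1)$ with $5\leq L'\leq L$}

Let $a,b,w$ be independent uniform symbols, and define
\[
K_1=a+b,\quad K_2=a+\theta b+w,\quad K_3=a+3b,\quad K_4=(a,w),\quad K_5=(b,w).
\]
Each further key is a new independent uniform symbol. The first distribution has $\theta=2$ and the second has $\theta=1$. In both, $K_1,K_2,K_3$ are independent, and $K_4$ or $K_5$ together with any other of the first five keys determines $(a,b,w)$. So $H(K_{\cB})=\min(3,\sum_{l\in\cB}H(K_l))$ for $\cB\subseteq\{1,\dots,5\}$, and all joint entropies agree.

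\emph{First distribution}: The user publishes $w$, $F+a+4b$, and $K_l+a+(l-1)b$ for $l\geq6$. The servers then hold the forms
\[
a+b,\quad a+2b,\quad a+3b,\quad a,\quad b,\quad a+5b,\ \dots,\ a+(L'-1)b.
\]
These forms and $a+4b$ are pairwise linearly independent. Any two servers therefore compute the pad $a+4b$, and the pad is uniform given one server's key and the other public symbols.

\emph{Second distribution}: Apply the first part of Lemma \ref{lem:three} to Servers $4$ and $5$ in both orders, and to Servers $1$ and $2$, for which $K_2=K_1+w$. This gives
\[
H(b|M,a,w)\gtrsim f,\qquad H(a|M,b,w)\gtrsim f,\qquad H(w|M,K_1)\gtrsim f.
\]
Consequently,
\[
H(K_1,K_2,K_3|M)=H(w|M)+H(a|M,w)+H(b|M,a,w)\gtrsim3f.
\]
The second part of Lemma \ref{lem:three}, with $M'=M$ and $X_i=K_i$, gives $C\leq3/4$.

\subsection{Parameters $(5,3,2)$}

For $\mathbf{a},\mathbf{b},\mathbf{w}\in\Fq^3$, let $\bar a,\bar b,\bar w$ be the sums of their entries. Below, $\{i,j,k\}=\{1,2,3\}$. Define
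\[
K_i=(a_i,b_i,w_i),\qquad K_4=(\mathbf{a},\bar w),\qquad K_5=(\mathbf{b},\bar w).
\]
In the first distribution, $(\mathbf{a},\mathbf{b},\mathbf{w})$ is uniform subject to $\bar a=\bar b$ and $\bar w=0$. In the second, it is uniform subject to $\bar a=\bar b=0$. Counting independent linear forms gives the same entropies in both:
\[
\begin{array}{c|c|c|c|c}
\cB&\text{one server}&\{i,4\},\{i,5\},\{4,5\}&\{i,j\},\{i,4,5\}&\text{any other nonempty set}\\ \hline
H(K_{\cB})&3&5&6&7
\end{array}
\]

\emph{First distribution}: The user publishes $w_1-w_2$ and $F+G$, where
\[
G\triangleq w_1+\sum_{i=1}^{3}i\,(a_i+b_i).
\]
Any three servers know $\mathbf{a}$, $\mathbf{b}$, and some $w_i$. Since $\bar w=0$ and $q$ is odd, $w_i$ and $w_1-w_2$ determine $w_1$. So they compute $G$.

For each pair of servers, the following vector lies in the support, gives zero for their keys and for $w_1-w_2$, and has $G\neq0$. Unlisted entries are zero.
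\begin{itemize}
\item For $\{i,j\}$, take $a_k=b_k=1$, so that $G=2k$.
\item For $\{i,4\}$, take $b_j=1$ and $b_k=-1$, so that $G=j-k$. For $\{i,5\}$, do the same with $\mathbf{a}$.
\item For $\{4,5\}$, take $\mathbf{w}=(1,1,-2)$, so that $G=1$.
\end{itemize}
By linearity, $G$ is uniform given the two keys and $w_1-w_2$. Hence nothing leaks.

\emph{Second distribution}: Let $M'\triangleq(M,\mathbf{a},\mathbf{b})$. The view of $\{i,j\}$ is equivalent to $(M',w_i,w_j)$, and that of $\{1,2,3\}$ to $(M',\mathbf{w})$. So $H(w_k|M',w_i,w_j)\gtrsim f$ for each $k$, and the chain rule gives $H(\mathbf{w}|M')\gtrsim3f$. The view of $\{4,5\}$ is equivalent to $(M',\bar w)$, and that of $\{i,4,5\}$ to $(M',\bar w,w_i)$. Lemma \ref{lem:three} with $(X_1,X_2,X_3)=(\bar w,w_1,w_2)$ gives $C\leq3/4$.

\subsection{Adding servers}

\begin{lem}\label{lem:lift}
Let $t'<L'<q$. A separating pair for $(L',t',z')$ yields one for $(L'+1,t'+1,z')$. If $t'=z'+1$, it also yields one for $(L'+1,t'+1,z'+1)$.
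\end{lem}
\begin{proof}
For the first claim, add a server with a constant key. Any $t'+1$ servers include $t'$ old ones, and the new server contributes nothing to a coalition. The requirements on $M$ are thus unchanged.

For the second claim, append a new independent uniform symbol $D_l$ to each old key, and give $D\triangleq(D_1,\dots,D_{L'})$ to the new server. The two distributions still have the same joint entropies.

A strategy for the new system gives one for the old system with the same rate. Indeed, the user can draw $D$ from local randomness and publish it. Each set of old servers then sees exactly what it would see together with the new server. So the second distribution still has $C\leq3/4$.

For the first distribution, draw a uniform symbol $R'$ and run the old strategy on $F+R'$. Share $R'$ among the old servers with Shamir's scheme of threshold $t'+1$, and publish share $l$ padded with $D_l$. Any $t'+1$ servers include $t'$ old ones and so recover $F+R'$. They also recover $R'$, either from $t'+1$ shares or from $D$.

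The symbols $F+R'$ and $R'$ are independent and uniform, and they are stored with independent keys and randomness. A coalition of $z'+1=t'$ servers that includes the new server has only $z'$ old servers, so it learns nothing about $F+R'$. One that excludes the new server learns nothing about $R'$. In both cases, one of the two symbols is independent of the other symbol and the coalition's view taken together. The view is therefore independent of their difference $F$.
\end{proof}

Finally, let $(L,t,z)$ be outside the first part of Theorem \ref{th:corr}. If $L-t\geq3$, start from $(L-t+2,2,1)$. Otherwise $L-t=2$ and $z\geq2$, and we start from $(5,3,2)$. Apply the second claim of Lemma \ref{lem:lift} until the parameters are $(L-t+z+1,z+1,z)$, and then apply the first claim $t-z-1$ times. The result is a separating pair for $(L,t,z)$.

\end{document}
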